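# The Sparsity Threshold for Dimension Detection and an Approximate Test for ε-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that detect the dimension $k$ of a closed smooth manifold in $\mathbb R^d$ from an adaptive sample $P$ assume that $P$ is $\epsilon$-dense and $\delta$-sparse relative to the local feature size, with $\epsilon/\delta$ bounded. For noiseless samples, we determine how much sparsity is needed and what can be computed without any. If $\epsilon$ is known and below an absolute constant, the dimension can be found in polynomial time whenever $\delta\geqslant(2+C\epsilon)\epsilon^2$. At $\delta=(2-C\epsilon)\epsilon^2$, one point set can sample both a curve and a surface.

We then show that the density condition itself can be tested up to a constant factor. Given an arbitrary finite set $P$, an integer $k$ and $\epsilon\leqslant c/k$, a polynomial-time algorithm either establishes that $P$ is not an $\epsilon$-sampling of any $k$-manifold, or constructs a smooth $k$-manifold through $P$ of which $P$ is a $C\epsilon$-sampling. This manifold is ambient isotopic to every $k$-manifold of which $P$ is a $C\epsilon$-sampling. The constants $c$ and $C$ and the exponents of the running times do not depend on $k$ or $d$.

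## 1 Introduction

**Background.** Point data in $\mathbb R^d$ are often modeled as samples from an unknown manifold, and the first thing to learn about that manifold is its dimension. In this paper, a *$k$-manifold* is a compact $C^\infty$ submanifold $\mathcal M\subset\mathbb R^d$ without boundary whose components all have dimension $k$, where $1\leqslant k<d$. Its *medial axis* is the closure of the set of points with more than one nearest point in $\mathcal M$. The *local feature size* $f(x)$ is the distance from $x$ to the medial axis. It is positive on $\mathcal M$ and 1-Lipschitz.

Consider two conditions on a finite set $P\subset\mathcal M$:

(i) *Density:* every $x\in\mathcal M$ is within distance $\epsilon f(x)$ of $P$.

(ii) *Sparsity:* $\|p-q\|\geqslant\delta f(p)$ for all distinct $p,q\in P$.

We call $P$ an *$\epsilon$-sampling* if (i) holds [1], and an *$(\epsilon,\delta)$-sampling* if both hold.

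Each condition raises a question. Under (ii), collecting more data can destroy a guarantee, so one would like to know how far it can be weakened. Condition (i) refers to the unknown manifold, so one would like to know whether the data can reveal if any manifold satisfies it.

**Previous work.** Dey, Giesen, Goswami and Zhao [7] observed that density alone does not determine the dimension. They added sparsity and read the dimension from the shape of a Voronoi cell. Giesen and Wagner [13] removed the exponential dependence on $d$ by fitting flats to the neighbors of a sample. Our starting point is the work of Cheng, Wang and Wu [5], who showed that principal component analysis (PCA) of these neighbors finds the dimension in $O(d2^{O(k)})$ time. Their proof needs $\epsilon$ to be exponentially small in $k$. All three papers assume a known constant bound $c_0$ on $\epsilon/\delta$. Statistical analyses of local PCA, such as [16], assume random samples from a regular density instead.

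Reconstruction algorithms in arbitrary codimension [2, 4] also assume sparsity. Dey, Dong and Wang [6] showed how to thin an $\epsilon$-sampling without knowing $f$ and to infer homology from it. These algorithms take the density condition as a promise.

Two lines of work do without such a promise. Fefferman, Mitter and Narayanan [12] test whether a distribution is close in mean square to a manifold of given volume and reach. Fefferman, Ivanov, Kurylev, Lassas and Narayanan [10] characterize the sets that are close to a manifold of given reach, up to constants that depend on the dimension. Both work at a single scale, and their manifolds need only pass near the data. An $\epsilon$-sampling has an unknown scale that varies from place to place, and the manifold must pass through clusters of samples at arbitrarily small scales. We know of no earlier test for this condition in arbitrary dimension and codimension.

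**Our results.** First, we locate the sparsity threshold at $\delta=2\epsilon^2$, up to a relative error $O(\epsilon)$ (Theorem 4.1). Above it, the dimension can be detected in polynomial time, provided that $\epsilon$ is known and below an absolute constant. Sparsity is needed at only one sample. Just below it, a connected curve and a connected surface can share an $(\epsilon,\delta)$-sampling. For each $k\geqslant2$, dimensions $k-1$ and $k$ can be confused at $\delta=(1-O(\epsilon))\epsilon^2$. In the notation of [5], the critical density for large $c_0$ is thus $\epsilon=1/(2c_0)+O(1/c_0^2)$.

Second, we drop all assumptions on $P$ (Theorem 5.1). For $\epsilon\leqslant c/k$, we test in polynomial time whether $P$ is an $\epsilon$-sampling of some $k$-manifold, up to an absolute constant factor in $\epsilon$. A positive answer comes with a manifold through $P$, which is unique up to ambient isotopy. Thus an $\epsilon$-sampling of a $k$-manifold with $\epsilon\leqslant c/k$ and $k$ known can be reconstructed in any codimension, with no sparsity and no knowledge of $f$.

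Our samples are noiseless. The running times are polynomial in the size of the whole input, so we do not improve on the time bound of [5] under its stronger assumptions.

**Outline.** Section 2 collects geometric tools, and Section 3 studies sections of a Voronoi cell. Section 4 establishes the threshold. Section 5 treats arbitrary point sets. Section 6 lists open problems.

## 2 Preliminaries

All constants hidden in $O(\cdot)$ are absolute, and $\epsilon$ is always below a sufficiently small absolute constant. Let $n=|P|$. We write $B(x,r)$ for the open ball with center $x$ and radius $r$. Derivatives are measured in operator norm, and $\|u\|_{C^2}=\max_{l\leqslant2}\sup\|D^lu\|$.

For a linear subspace $S$, let $\Pi_S$ and $\Pi_S^\perp$ be the orthogonal projections onto $S$ and $S^\perp$. Let $\angle(S,S')$ be the largest distance from a unit vector of $S$ to $S'$. It equals $\|\Pi_S-\Pi_{S'}\|$ when the dimensions agree. The tangent and normal spaces $\mathcal T_x$ and $\mathcal N_x$ at $x\in\mathcal M$ are regarded as linear subspaces, with projections $T_x$ and $N_x$.

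**Lemma 2.1** *Let $x,y\in\mathcal M$.*

(i) $\|N_x(y-x)\|\leqslant\|y-x\|^2/(2f(x))$.

(ii) *If $v\in\mathcal T_x$ and $\|v\|<f(x)/4$, then $x+v$ is within $2\|v\|^2/f(x)$ of $\mathcal M$.*

(iii) $\angle(\mathcal T_y,\mathcal T_x)\leqslant10\|x-y\|/f(x)$.

*Proof.* Parts (i) and (ii) are known [8, 13]. For (iii), we may assume that $0<r=\|x-y\|\leqslant f(x)/10$. Take a unit vector $v\in\mathcal T_y$. By (ii), some $z\in\mathcal M$ is within $2.3r^2/f(x)$ of $y+rv$. Then $\|z-x\|\leqslant2.3r$. Applying (i) to $z$ and to $y$ gives $r\|N_xv\|\leqslant(2.7+0.5+2.3)r^2/f(x)$. □

**Lemma 2.2** *There are absolute constants $\kappa_0$ and $C_1$ with the following property. Let $\kappa\leqslant\kappa_0$, $p\in\mathcal M$ and $0<r\leqslant\kappa f(p)$. Let $S$ be a $k$-dimensional subspace with $\angle(S,\mathcal T_p)\leqslant\kappa$. Then there is a smooth map $u$ from the ball of radius 2 in $S$ to $S^\perp$ such that $\|u\|_{C^2}\leqslant C_1\kappa$ and every point of $\mathcal M$ within distance $r$ of $p$ has the form $p+r(z+u(z))$.*

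*Proof.* By Lemma 2.1, all chords and tangents of $\mathcal M\cap B(p,10r)$ make an angle $O(\kappa)$ with $S$. On this set, $x\mapsto\Pi_S(x-p)$ is therefore an injective local diffeomorphism that shrinks distances by at most a factor 2. Its image is open. The image is also closed in the open ball of radius $3r$, since the preimage of that ball lies in $B(p,6r)$. So the image contains this ball.

The inverse map defines $u$, with $u(0)=0$ and $\|Du\|=O(\kappa)$. Lemma 2.1(i) bounds the second fundamental form by $2/f(p)$, so $\|D^2u\|=O(r/f(p))=O(\kappa)$. □

The next lemma is a local form of Federer's reach criterion [8].

**Lemma 2.3** *Let $\lambda$ be a positive 1-Lipschitz function on $\mathcal M$ such that $\|N_x(y-x)\|\leqslant\|y-x\|^2/(2\lambda(x))$ for all $x,y\in\mathcal M$. Then $f\geqslant\lambda/3$. If $\lambda$ is constant, then $f\geqslant\lambda$.*

*Proof.* Suppose that $z$ has two nearest points $x,y\in\mathcal M$, at distance $r$. Since $z-x\in\mathcal N_x$,
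$$\|y-x\|^2=2\langle z-x,y-x\rangle\leqslant r\|y-x\|^2/\lambda(x).$$
So every $w\in\mathcal M$ satisfies $\|w-z\|\geqslant r\geqslant\lambda(x)$, and $\lambda(w)\leqslant\lambda(x)+\|w-x\|\leqslant3\|w-z\|$. □

We also need partitions of unity whose derivatives stay small although exponentially many supports overlap. High powers of bump functions are used for this purpose in [11]. Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$.

**Lemma 2.4** *Let $U$ be a subset of a Euclidean space of any dimension, covered by finitely many balls $B(x_i,s_i/2)$. Suppose that each point of $U$ lies in at most $2^{O(k)}$ of the balls $B(x_i,s_i)$, and that their radii differ by at most a factor 2. Then there is a smooth partition of unity $\{\phi_i\}$ on $U$ such that $\phi_i$ vanishes outside $B(x_i,s_i)$ and*
$$\sum_i\|D^l\phi_i(x)\|=O((k/s_j)^l)\qquad\text{for }x\in U\cap B(x_j,s_j),\ l=1,2.$$

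*Proof.* Let $\psi_i(x)=\theta(\|x-x_i\|^2/s_i^2)$, $m=k+2$, $W=\sum_i\psi_i^m$ and $\phi_i=\psi_i^m/W$. We have $W\geqslant1$ on $U$, and $\|D^l(\psi_i^m)\|=O((k/s_j)^l)\psi_i^{m-l}$. Hölder's inequality gives
$$\sum_i\psi_i^{m-l}\leqslant(2^{O(k)})^{l/m}W^{1-l/m}=O(W).$$
The quotient rule finishes the proof. □

Inputs are rational, and *polynomial time* means polynomial in their bit length, with an absolute exponent. We solve convex programs by the ellipsoid method [14]. Whenever we need a program to be solvable, it has a solution that meets every bound with a factor 2 to spare, so the method finds a feasible point in polynomial time.

Irrational constants and nets are replaced by rational approximations. Subspaces are rounded to have rational orthonormal bases, for example through Householder reflections. Polynomially many bits make these errors negligible, and we suppress them. An $\alpha$-net of the unit ball or sphere of a $j$-dimensional space, of size $O(1/\alpha)^j$, is obtained from a grid.

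## 3 Sections of a Voronoi cell

Voronoi cells are long in normal directions and short in tangent directions [1, 7]. We need this fact with sharp constants and without sparsity. For $p\in P$, define
$$g_p(w)=\max\Big\{0,\ \max_{q\in P\setminus\{p\}}\frac{2\langle w,q-p\rangle}{\|q-p\|^2}\Big\}.$$
This function is subadditive and positively homogeneous. The point $p+w$ lies in the Voronoi cell of $p$ exactly when $g_p(w)\leqslant1$. For a subspace $S$, let
$$\mathrm{rad}(p,S)=\sup\{\|w\|: w\in S,\ g_p(w)\leqslant1\}.$$

**Lemma 3.1** *Let $P$ be an $\epsilon$-sampling of a $k$-manifold and let $p\in P$.*

(i) *For $\nu\in\mathcal N_p$ and $v\in\mathcal T_p$,*
$$g_p(\nu)\leqslant\frac{\|\nu\|}{f(p)},\qquad g_p(v)\geqslant\frac{\|v\|}{(1+5\epsilon)\epsilon f(p)}.$$

(ii) *If $\dim S>k$, then $\mathrm{rad}(p,S)\geqslant f(p)$.*

(iii) *If $\angle(S,\mathcal T_p)\leqslant\alpha\leqslant1/2$, then $\mathrm{rad}(p,S)\leqslant(1+O(\epsilon+\alpha^2))\epsilon f(p)$.*

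*Proof.* The first inequality in (i) follows from Lemma 2.1(i). For the second, let $\|v\|=1$, $t=(1+5\epsilon)\epsilon f(p)$ and $z=p+tv$. By Lemma 2.1(ii), some $x\in\mathcal M$ is within $2t^2/f(p)$ of $z$, and $f(x)\leqslant f(p)+2t$. Since $t\leqslant1.05\epsilon f(p)$, some sample $q$ satisfies
$$\|z-q\|\leqslant2t^2/f(p)+\epsilon(f(p)+2t)\leqslant(1+4.4\epsilon)\epsilon f(p)<t.$$
Thus $z$ is outside the Voronoi cell of $p$, and $g_p(v)>1/t$.

In (ii), $S$ contains a unit normal vector, so (i) applies. In (iii), a unit vector $w\in S$ satisfies
$$g_p(w)\geqslant g_p(T_pw)-g_p(-N_pw)\geqslant\sqrt{1-\alpha^2}/t-\alpha/f(p).\qquad\square$$

**Lemma 3.2** *For any finite $P$ and any $j$-dimensional subspace $S$, one can compute $\rho\in[0,\infty]$ with $\mathrm{rad}(p,S)\leqslant\rho\leqslant(1+\epsilon)\mathrm{rad}(p,S)$ by solving $O(1/\sqrt\epsilon)^j$ linear programs.*

*Proof.* For each $v$ in a $\sqrt\epsilon$-net of the unit sphere of $S$, maximize $\langle v,w\rangle$ over $w\in S$ with $g_p(w)\leqslant1$. The largest value lies between $(1-\epsilon/2)\mathrm{rad}(p,S)$ and $\mathrm{rad}(p,S)$. Divide it by $1-\epsilon/2$. □

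## 4 Dimension detection

We do not know the scale at which the samples near $p$ resemble the tangent space. We therefore compute a candidate subspace at every scale, and use Lemma 3.1 to discard the candidates of too large a dimension.

### 4.1 Estimating the tangent space

Define
$$\gamma=12\sqrt\epsilon,\qquad K=\Big\lfloor\frac{\log n}{\log(1/\gamma)}\Big\rfloor,\qquad Y_p(R)=\{(q-p)/R: q\in P,\ \|q-p\|\leqslant R\}.$$
Note that $O(1/\sqrt\epsilon)^K=n^{O(1)}$. Let $h_p$ be the distance from $p$ to the nearest other sample. Let $\mathcal R_p$ be the set of powers of two between $h_p$ and twice the diameter of $P$.

**Lemma 4.1** *Let $P$ be an $\epsilon$-sampling of a $k$-manifold and let $R\leqslant\sqrt\epsilon f(p)$.*

(i) *Every point of $Y_p(R)$ is within $\gamma$ of $\mathcal T_p$.*

(ii) *If $R\geqslant\sqrt\epsilon f(p)/2$, then every point of the unit ball of $\mathcal T_p$ is within $\gamma$ of $Y_p(R)$.*

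*Consequently $k\leqslant K$, and $\mathcal R_p$ contains a value in $[\sqrt\epsilon f(p)/2,\sqrt\epsilon f(p)]$.*

*Proof.* Part (i) follows from Lemma 2.1(i). For (ii), let $v$ be in the unit ball of $\mathcal T_p$ and let $z=p+(1-6\sqrt\epsilon)Rv$. Some $x\in\mathcal M$ is within $2\sqrt\epsilon R$ of $z$. Some sample $q$ is within $\epsilon f(x)\leqslant2\epsilon f(p)\leqslant4\sqrt\epsilon R$ of $x$. Then $\|q-p\|\leqslant R$ and $\|q-p-Rv\|\leqslant\gamma R$.

Comparing volumes in (ii) gives $n\geqslant\gamma^{-k}$. Also, in (ii) the set $Y_p(R)$ has a point of norm at least $1/2$, so $R$ lies in the range that defines $\mathcal R_p$. □

We build a subspace one dimension at a time. After each step, we refit the whole subspace so that errors do not accumulate.

FIT$(p,R)$:

1. Set $S=\{0\}$ and $Y=Y_p(R)$.
2. While some $y\in Y$ is at distance at least $1/2$ from $S$:
   - (a) Let $S'=S+\mathbb Ry$. Fail if $\dim S'>K$.
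   - (b) Find a linear map $L:S'\to\mathbb R^d$ such that $\|Lw-w\|\leqslant1/4$ and $\mathrm{dist}(Lw,\mathrm{conv}\,Y)\leqslant2\gamma$ for all $w$ in a $1/2$-net of the unit sphere of $S'$. Fail if none is found.
   - (c) Set $S=L(S')$.
3. Return $S$.

The norm of a linear map is at most twice its maximum on a $1/2$-net. Hence $\|Lw\|\geqslant\|w\|/2$ on $S'$, and each iteration raises the dimension by one. Step 2(b) is a convex program with $2^{O(K)}$ constraints, so FIT runs in polynomial time on every input.

**Lemma 4.2** *Let $P$ be an $\epsilon$-sampling of a $k$-manifold and let $R\leqslant\sqrt\epsilon f(p)$. Any subspace $S$ returned by* FIT$(p,R)$ *satisfies $\angle(S,\mathcal T_p)\leqslant12\gamma$. If $R\geqslant\sqrt\epsilon f(p)/2$, then* FIT *returns a subspace of dimension $k$.*

*Proof.* By Lemma 4.1(i), $\|N_pLw\|\leqslant3\gamma$ on the net, so $\|N_pL\|\leqslant6\gamma$. Thus $\angle(S,\mathcal T_p)\leqslant12\gamma$ after every iteration.

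Now let $R\geqslant\sqrt\epsilon f(p)/2$. If $\dim S=k$, all of $Y$ is within $13\gamma$ of $S$ and the loop stops. If $\dim S<k$, some unit vector of $\mathcal T_p$ is orthogonal to $S$, and the loop continues by Lemma 4.1(ii).

In the latter case, a unit vector $w\in S'$ can be written as $s+ay$ with $s\in S$, $|a|\leqslant2$ and $\|s\|\leqslant3$. So $\|N_pw\|\leqslant38\gamma\leqslant1/8$. Together with Lemma 4.1(ii), this shows that $L=T_p|_{S'}$ satisfies step 2(b) with a factor 2 to spare. □

### 4.2 Upper and lower bounds of sparsity

Define $\lambda_p=h_p/(2\epsilon(1+5\epsilon))$. This quantity can be computed from the data.

**Lemma 4.3** *Let $P$ be an $\epsilon$-sampling of a $k$-manifold. Then $\lambda_p\leqslant f(p)$ for all $p\in P$. If $P$ is also an $\epsilon$-sampling of a manifold of smaller dimension, with local feature size $f'$, then for all $p\in P$,*
$$f'(p)\leqslant(1+5\epsilon)\epsilon f(p),\qquad h_p\leqslant2(1+5\epsilon)^2\epsilon^2f(p).$$

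*Proof.* We always have $g_p(v)\leqslant2\|v\|/h_p$. Comparing this with Lemma 3.1(i) gives $\lambda_p\leqslant f(p)$. Applying this inequality and Lemma 3.1(ii) to the second manifold gives
$$\lambda_p\leqslant f'(p)\leqslant\mathrm{rad}(p,\mathcal T_p)\leqslant(1+5\epsilon)\epsilon f(p).\qquad\square$$

A curve that winds tightly around a torus shows that the constant 2 is best possible.

**Lemma 4.4** *For every $k\geqslant2$ there are connected manifolds of dimensions $k$ and $k-1$ in $\mathbb R^{2k}$ with a common $(\epsilon,\delta)$-sampling, where $\delta=(1-O(\epsilon))\epsilon^2$. For $k=2$ one can take $\delta=(2-O(\epsilon))\epsilon^2$.*

*Proof.* Let $m$ be the least positive integer with $\pi/m\leqslant\epsilon-\epsilon^2$. Let $\Gamma$ be the curve $\xi(t)=(e^{it},e^{imt})$ in $\mathbb C^2$. Let $\mathbb S$ be the unit circle, $\mathcal M=\mathbb S^k$ and $\mathcal M'=\Gamma\times\mathbb S^{k-2}$. Put
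$$\Delta=2\pi/\sqrt{1+m^2},\qquad\tau=(1-\Delta^2/24)\Delta/2.$$
Then $(1-O(\epsilon))\epsilon\leqslant\tau\leqslant\epsilon$.

We first show that $\Gamma$ has local feature size at least $\tau$. By symmetry and Lemma 2.3, it suffices to show that a chord $\xi(t)-\xi(0)$ of length $\ell$ has normal component at most $\ell^2/(2\tau)$ at $\xi(0)$.

- If $|t|\leqslant\pi/m$, then $\ell\geqslant2m|t|/\pi$. By Taylor's theorem, the normal component is at most $m^2t^2\leqslant\pi^2\ell^2/4$.
- If $\pi/m<|t|\leqslant\pi$, let $b\in[-\pi,\pi]$ be congruent to $mt$ modulo $2\pi$. Then $|mt-b|\geqslant2\pi$, so $\|(t,b)\|\geqslant\Delta$. The function $\ell^2=4\sin^2(t/2)+4\sin^2(b/2)$ increases along rays from the origin in $[-\pi,\pi]^2$. Since $2\sin(a/2)\geqslant a(1-a^2/24)$ for $a\geqslant0$, we get $\ell\geqslant2\tau$, which suffices.

Nearest points in a product are found factor by factor. Hence $f=1$ on $\mathcal M$ and $f'\geqslant\tau$ on $\mathcal M'$. Every point of $\mathcal M$ is within $\pi/m$ of $\mathcal M'$. So a finite set $P\subset\mathcal M'$ that comes within $\epsilon\tau$ of every point of $\mathcal M'$ is an $\epsilon$-sampling of both manifolds. Lemma 4.3 gives $f'\leqslant1$ on $P$, so both sparsity conditions hold if the samples are $\delta$ apart.

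For general $k$, take a maximal $\epsilon\tau$-separated subset of $\mathcal M'$. For $k=2$, take the fewest equally spaced points on $\Gamma$ whose arc spacing is at most $2\epsilon\tau$. Consecutive points are $(2-O(\epsilon))\epsilon^2$ apart. No other pair is closer, because $\ell$ increases with $|t|$ in the first case above and is at least $2\tau$ in the second. □

### 4.3 Algorithmic results

DIMENSION$(p,\epsilon)$:

1. Run FIT$(p,R)$ for every $R\in\mathcal R_p$.
2. For each subspace $S$ returned, compute $\rho$ by Lemma 3.2. Accept $S$ if $\rho<\lambda_p$.
3. Output the largest dimension of an accepted subspace, or 0 if there is none.

Every subspace returned has dimension at most $K$, so the running time is polynomial.

Let $P$ be an $\epsilon$-sampling of a $k$-manifold. If $\dim S>k$, then $\rho\geqslant f(p)\geqslant\lambda_p$ by Lemmas 3.1(ii) and 4.3, so $S$ is not accepted. By Lemmas 4.1 and 4.2, some returned subspace has dimension $k$ and makes an angle $O(\sqrt\epsilon)$ with $\mathcal T_p$. For this subspace, Lemma 3.1(iii) gives $\rho\leqslant(1+O(\epsilon))\epsilon f(p)$. This is less than $\lambda_p$ if $h_p\geqslant(2+C\epsilon)\epsilon^2f(p)$ for a large enough constant $C$. Together with Lemma 4.4, this proves our first theorem.

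**Theorem 4.1** *There are absolute constants $\epsilon_0,C>0$ such that the following hold for $0<\epsilon\leqslant\epsilon_0$.*

(i) *Let $P$ be an $\epsilon$-sampling of a $k$-manifold in $\mathbb R^d$. For every $p\in P$,* DIMENSION$(p,\epsilon)$ *runs in polynomial time and outputs at most $k$. It outputs $k$ if $h_p\geqslant(2+C\epsilon)\epsilon^2f(p)$. In particular, it outputs $k$ at every point of an $(\epsilon,\delta)$-sampling with $\delta\geqslant(2+C\epsilon)\epsilon^2$.*

(ii) *If $\delta\leqslant(2-C\epsilon)\epsilon^2$, no algorithm can determine the dimension from every $(\epsilon,\delta)$-sampling, even for connected manifolds in $\mathbb R^4$ and with $\epsilon$ and $\delta$ known.*

The largest output over all $p$ is therefore correct as soon as a single sample satisfies the bound in (i).

## 5 Arbitrary point sets

Below the threshold, several dimensions may be consistent with the data, and the task becomes to find them. We first show that each dimension allows at most one isotopy class. We then decide whether a manifold exists by solving an interpolation problem near each sample and gluing the solutions.

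Gluing would ordinarily multiply the curvature by $k^2$, because of Lemma 2.4. We avoid this loss by using patches that are much larger than the sample spacing. Two patches of radius $r$ through the same dense samples differ by only $O(\epsilon^2r)$. The gluing then adds curvature $O((k\epsilon+k^2\epsilon^2)/r)$, which is $O(1/r)$ when $\epsilon\leqslant c/k$.

### 5.1 Uniqueness within one dimension

**Lemma 5.1** *If $P$ is an $\epsilon$-sampling of two $k$-manifolds $\mathcal M$ and $\mathcal M'$, with $\epsilon$ below an absolute constant, then they are ambient isotopic.*

*Proof.* We use primes for objects belonging to $\mathcal M'$. Let $\mu(p)=\min\{f(p),f'(p)\}$.

First, $\angle(\mathcal T_p,\mathcal T'_p)\leqslant4\epsilon$ at every sample. To see this, assume by symmetry that $f(p)\leqslant f'(p)$. For a unit vector $\nu\in\mathcal N'_p$, Lemma 3.1(i) gives
$$\frac{\|T_p\nu\|}{2\epsilon f(p)}\leqslant g_p(T_p\nu)\leqslant g_p(\nu)+g_p(-N_p\nu)\leqslant\frac2{f(p)}.$$

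Next, let $x\in\mathcal M'$ and let $p$ be a nearest sample. Then $\|x-p\|\leqslant2\epsilon f'(p)$, so $x-p$ makes an angle $O(\epsilon)$ with $\mathcal T'_p$ and hence with $\mathcal T_p$. Lemma 3.1(iii), applied to the line spanned by $x-p$, now gives $\|x-p\|\leqslant2\epsilon\mu(p)$.

Thus $x$ has a unique nearest point $\pi(x)\in\mathcal M$, and $\|\pi(x)-p\|\leqslant4\epsilon\mu(p)$. The map $\pi$ is smooth near $x$, and its derivative has kernel $\mathcal N_{\pi(x)}$. By Lemma 2.1(iii), $\angle(\mathcal T'_x,\mathcal T_{\pi(x)})=O(\epsilon)$. So $\pi:\mathcal M'\to\mathcal M$ is a local diffeomorphism.

Suppose that $\pi(x)=\pi(y)$ for distinct $x,y\in\mathcal M'$, with $x$ at least as far from $\mathcal M$ as $y$. Then $\|x-y\|\leqslant4\epsilon\mu(p)$, so $y-x$ makes an angle $O(\epsilon)$ with $\mathcal T'_x$. But $y-x\in\mathcal N_{\pi(x)}$, a contradiction. So $\pi$ is injective.

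The image of $\pi$ is open and closed, and it contains $P$. Every component of $\mathcal M$ contains a sample, since the segment from a point of $\mathcal M$ to its nearest sample avoids the medial axis and projects to a path in $\mathcal M$. Therefore $\pi$ is a diffeomorphism.

For $0\leqslant t\leqslant1$, the map $x\mapsto(1-t)x+t\pi(x)$ is a smooth embedding, because following it by $\pi$ gives this diffeomorphism. The isotopy extension theorem [15] completes the proof. □

### 5.2 Local interpolation

Fefferman [9] computes nearly optimal smooth interpolants of scalar data by linear programming. The next lemma follows his idea of optimizing over Taylor polynomials at auxiliary points. We give a proof because we need vector values and an explicit dependence on $k$.

**Lemma 5.2** *Let $Z$ be a finite set in the closed unit ball of $\mathbb R^k$, with values $y_z\in\mathbb R^d$, and let $b>0$. In $(2k)^{O(k)}$ times polynomial time, one can either report failure or return a smooth map $\tilde u$ on the unit ball with $\tilde u(z)=y_z$ for all $z\in Z$ and $\|\tilde u\|_{C^2}\leqslant C_2b$. Here $C_2$ is an absolute constant. Failure does not occur if the data have a smooth interpolant $u$ on the ball of radius 2 with $\|u\|_{C^2}\leqslant b$.*

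*Proof.* Scale the values so that $b=1$. Let $2r_0$ be the minimum of 1 and the distances between distinct points of $Z$. Let $\eta=c_1/k^3$ for a small absolute constant $c_1$, and define
$$t(x)=\max\{r_0,\mathrm{dist}(x,Z)\},\qquad\sigma(x)=\eta^2t(x),\qquad s(x)=\eta^3t(x).$$

*Nodes.* For each $z\in Z$ and each power of two $t\in[r_0/2,2]$, take a grid of spacing $\eta^3t/(20k)$ through the origin. List its points that lie in the unit ball and within $3t$ of $z$. Scan all these points, and keep a point unless it is within $s(x_i)/4$ of a point $x_i$ kept earlier.

Write $s_i=s(x_i)$, $\sigma_i=\sigma(x_i)$ and $B_i=B(x_i,s_i)$. Every $x$ in the unit ball is within $s(x)/20$ of a listed point, and $s$ is $\eta^3$-Lipschitz. So the balls $B(x_i,s_i/2)$ cover the unit ball. By packing, the balls $B_i$ satisfy the hypotheses of Lemma 2.4. There are $|Z|(2k)^{O(k)}\log(1/r_0)$ nodes.

*The program.* We look for quadratic maps $Q_i:\mathbb R^k\to\mathbb R^d$ such that

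(a) $\|Q_i\|\leqslant5$ on $B(x_i,1)$;

(b) $\|Q_i-Q_j\|\leqslant s_i^2/k^2$ on $B_i$ whenever $B_i\cap B_j\neq\emptyset$;

(c) $\|Q_i(z)-y_z\|\leqslant r_0^2$ for $z\in Z\cap B_i$.

A quadratic map bounded by $a$ on a ball of radius $s$ has $l$th derivative $O(a/s^l)$ there, as one sees by restricting it to diameters and polarizing. Hence its supremum on the ball is at most twice its maximum on a suitable net of size $2^{O(k)}$. We impose (a) and (b) only on such nets. This gives a convex program of the required size.

*A solution gives an interpolant.* Let $\hat u=\sum_i\phi_iQ_i$, with $\phi_i$ from Lemma 2.4. On $B_j$ we have $\hat u=Q_j+\sum_i\phi_i(Q_i-Q_j)$. So (a), (b) and Lemma 2.4 give $\|\hat u\|_{C^2}=O(1)$. By (c), $\|\hat u(z)-y_z\|\leqslant r_0^2$. Set
$$\tilde u(x)=\hat u(x)+\sum_{z\in Z}(y_z-\hat u(z))\,\theta(\|x-z\|^2/r_0^2).$$
The added terms are nonzero on disjoint balls and have $C^2$ norm $O(1)$. Thus $\tilde u$ is as required.

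*An interpolant gives a solution.* Let $\omega$ be the probability density on the unit ball proportional to $1-\|w\|^2$. Then $\int\|D\omega\|\leqslant k+2$. Define $u_\sigma(x)=\int u(x+\sigma w)\omega(w)\,dw$. On the ball of radius $3/2$, for $0<\sigma\leqslant2\eta^2$,
$$\|u_\sigma\|_{C^2}\leqslant1,\qquad\|D^3u_\sigma\|\leqslant(k+2)/\sigma,\qquad\|\partial u_\sigma/\partial\sigma\|\leqslant\sigma.$$
The last bound uses $\int w\,\omega(w)\,dw=0$.

Let $Q_i$ be the second-order Taylor polynomial of $u_{\sigma_i}$ at $x_i$. Then $\|Q_i\|\leqslant5/2$ on $B(x_i,1)$. If $B_i$ meets $B_j$, then $|\sigma_i-\sigma_j|=O(\eta^2s_i)$, and on $B_i$,
$$\|Q_i-Q_j\|=O(ks_i^3/\sigma_i)+O(\sigma_i\eta^2s_i)=O(k\eta s_i^2).$$
If $z\in Z\cap B_i$, then $t(x_i)=r_0$ and $\|Q_i(z)-y_z\|=O(k\eta s_i^2+\sigma_i^2)=O(\eta^4r_0^2)$. For small $c_1$, all constraints hold with a factor 2 to spare. □

### 5.3 Gluing the patches

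Let $P$ be any nonempty finite set in $\mathbb R^d$. A *$\beta$-atlas* of dimension $k$ consists of a positive 1-Lipschitz function $r$ on $P$ and the following data for each $p\in P$.

(A1) A $k$-dimensional subspace $S_p$ with $\mathrm{rad}(p,S_p)\leqslant\beta r(p)$.

(A2) A smooth map $u_p$ from the closed ball of radius $r(p)$ in $S_p$ to $S_p^\perp$, with $\|Du_p\|\leqslant1/100$ and $\|D^2u_p\|\leqslant1/(100r(p))$. The patch $\Gamma_p=\{p+z+u_p(z)\}$ must contain every sample within distance $r(p)$ of $p$.

Fix such an atlas, and assume that $k\beta$ is below a small absolute constant. Extend $r$ to a 1-Lipschitz function on $\mathbb R^d$ by $r(x)=\max_p(r(p)-\|x-p\|)$.

For a sample $q$, let $\bar T_q$ and $\bar N_q$ be the tangent and normal projections of $\Gamma_q$ at $q$. Let $U_q=B(q,20\beta r(q))$. On $B(p,r(p))$, the patch $\Gamma_p$ is the zero set of
$$H_p(x)=\Pi_{S_p}^\perp(x-p)-u_p(\Pi_{S_p}(x-p)).$$
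The patches were chosen independently, but the samples force them to agree.

**Lemma 5.3** *Let $p,q\in P$ with $\|p-q\|\leqslant r(p)/2$.*

(i) *If $\nu$ is normal and $v$ is tangent to $\Gamma_p$ at $q$, then $g_q(\nu)\leqslant4\|\nu\|/r(p)$ and $g_q(v)\geqslant\|v\|/(2\beta r(p))$.*

(ii) *$\|\Pi_{S_p}^\perp-\bar N_q\|\leqslant0.02$, and $\|DH_p-\bar N_q\|\leqslant0.03$ on $B(p,r(p))$.*

(iii) *For $x\in U_q$ and any unit vector $w$,*
$$H_p(x)=DH_p(q)\bar N_q(x-q)+O(\beta^2r(q)),\qquad\|DH_p(x)w\|\leqslant2\|\bar N_qw\|+O(\beta).$$

*Proof.* Write $r=r(p)$, so that $r/2\leqslant r(q)\leqslant3r/2$. Let $T$ and $N$ be the tangent and normal projections of $\Gamma_p$ at $q$. A sample $q'$ on $\Gamma_p$ satisfies $\|N(q'-q)\|\leqslant\|q'-q\|^2/(200r)$ by Taylor's theorem. Any other sample is at least $r/2$ from $q$. This gives the bound on $g_q(\nu)$.

For $w\in S_q$, condition (A1) at $q$ now gives
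$$g_q(Tw)\geqslant g_q(w)-g_q(-Nw)\geqslant\Big(\frac2{3\beta}-4\Big)\frac{\|w\|}r\geqslant\frac{\|w\|}{2\beta r}.$$
So $T$ is injective on $S_q$, and hence maps $S_q$ onto the tangent space. Since $\|Tw\|\leqslant\|w\|$, part (i) follows.

Let $\nu$ be a unit normal of $\Gamma_q$ at $q$. Applying (i) to both patches gives
$$\|T\nu\|/(2\beta r)\leqslant g_q(\nu)+g_q(-N\nu)\leqslant12/r.$$
Thus $\|T-\bar T_q\|\leqslant24\beta$. This and the slope bound in (A2) give (ii). Since $H_p(q)=0$, $DH_p(q)T=0$ and $\|D^2H_p\|\leqslant1/r$, Taylor's theorem gives (iii). □

Choose a maximal set $J\subseteq P$ in which distinct points $p,p'$ are at least $(r(p)+r(p'))/100$ apart. Every sample is within $r(p)/49$ of some $p\in J$. So the balls $B(p,r(p)/20)$, $p\in J$, cover $U=\bigcup_qU_q$.

If $B(p,r(p)/10)$ meets $U_q$, then $\|p-q\|\leqslant r(p)/8$. In this case Lemma 5.3 applies, $r(p)/r(q)$ lies in $[8/9,8/7]$, and $p\in\Gamma_q$. Packing in $S_q$ shows that there are $2^{O(k)}$ such $p\in J$. Hence Lemma 2.4 gives a partition of unity $\{\phi_p\}_{p\in J}$ on $U$ for the balls $B(p,r(p)/10)$.

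As in [3, 11, 12], we project the averaged equations onto an averaged normal space. Let $\Lambda(x)$ be the spectral projection of $\sum_p\phi_p(x)\Pi_{S_p}^\perp$ for the eigenvalues above $1/2$. Define
$$A_p=\phi_p\Lambda,\qquad G=\sum_{p\in J}A_pH_p,$$
$$\widehat{\mathcal M}=\{x:\ \mathrm{dist}(x,P)\leqslant10\beta r(x),\ G(x)=0\}.$$
If $x$ satisfies the inequality in this definition and $q$ is a nearest sample, then $\|x-q\|\leqslant11\beta r(q)$. So $G(x)$ is defined, and $\widehat{\mathcal M}$ is compact.

**Lemma 5.4** *If $k\beta$ is below an absolute constant, then $\widehat{\mathcal M}$ is a $k$-manifold and $P$ is an $O(\beta)$-sampling of it.*

*Proof.* Fix $q\in P$ and write $r=r(q)$. We work in $U_q$, and sums range over those $p\in J$ whose balls $B(p,r(p)/10)$ meet $U_q$.

*The zero set is smooth.* By Lemma 5.3(ii), $\sum_p\phi_p\Pi_{S_p}^\perp$ is within $0.02$ of $\bar N_q$. So its eigenvalues are within $0.02$ of 0 or 1, and $\|\Lambda-\bar N_q\|\leqslant0.04$. Write $\Lambda$ as the Cauchy integral of the resolvent over the circle $|\zeta-1|=1/2$. Differentiating and using Lemma 2.4 gives
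$$\sum_p\|D^lA_p\|=O((k/r)^l),\qquad l=0,1,2.\tag{1}$$
Lemma 5.3(ii) also gives
$$\Big\|\sum_pA_p(x)DH_p(x')-\bar N_q\Big\|\leqslant0.07\qquad\text{for }x,x'\in U_q.\tag{2}$$
Since $H_p=O(\beta r)$ on $U_q$, it follows that $\|DG-\bar N_q\|\leqslant0.07+O(k\beta)\leqslant0.1$.

The vector $G(x)$ lies in the range of $\Lambda(x)$, on which $\bar N_q$ is injective. So $G$ has the same zeros as $\bar N_qG$, which is a submersion to the range of $\bar N_q$. The zero set is therefore smooth of dimension $k$. It contains $q$, because every $H_p(q)$ vanishes.

Let $N_x$ be the normal projection of the zero set at $x$. The inverse of $\bar N_qDG(x)$ on the range of $\bar N_q$ has norm at most 2. Hence, for every vector $w$,
$$\|N_xw\|\leqslant2\|DG(x)w\|.\tag{3}$$

*The zero set is close to each patch.* Let $x\in U_q$ be a zero of $G$. Substituting Lemma 5.3(iii) into $G(x)=0$ and using (2) gives the first bound below. The second then follows from Lemma 5.3(iii), for every sample $p$ with $\|p-q\|\leqslant r(p)/2$:
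$$\|\bar N_q(x-q)\|=O(\beta^2r),\qquad\|H_p(x)\|=O(\beta^2r).\tag{4}$$
For a unit vector $w$ with $\bar N_qw=0$, we get $\|DG(x)w\|=O(\beta+k\beta^2)=O(\beta)$. By (3),
$$\|N_x-\bar N_q\|=O(\beta).\tag{5}$$

*There is no boundary.* From now on, let $x\in\widehat{\mathcal M}$ and let $q$ be a nearest sample. By Lemma 5.3(i),
$$1\geqslant g_q(x-q)\geqslant\frac{\|\bar T_q(x-q)\|}{2\beta r}-\frac{4\|\bar N_q(x-q)\|}r.$$
With (4), this gives
$$\|x-q\|\leqslant3\beta r\leqslant4\beta r(x).\tag{6}$$
The inequality defining $\widehat{\mathcal M}$ is thus strict on $\widehat{\mathcal M}$. So $\widehat{\mathcal M}$ is open in the zero set of $G$. Being compact, it is a $k$-manifold, and it contains $P$.

*The local feature size is large.* Let $y\in\widehat{\mathcal M}\setminus\{x\}$. Put $\ell=\|y-x\|$, $w=(y-x)/\ell$ and $a=\|N_xw\|$. We claim that $a=O(\ell/r)$. This is trivial if $\ell\geqslant r/4$.

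Suppose that $\beta r\leqslant\ell<r/4$. By (6), a nearest sample $q'$ to $y$ is within $r/2$ of $q$. Applying (4) at $q'$ gives $\|H_q(y)\|=O(\beta^2r)$. Since $\|y-q\|\leqslant4\ell$, Taylor's theorem gives $\|DH_q(q)(y-q)\|=O(\ell^2/r)$. We have $DH_q(q)=DH_q(q)\bar N_q$, so Lemma 5.3(ii) yields $\|\bar N_q(y-q)\|=O(\ell^2/r)$. By (4) and (5),
$$a\ell=O(\ell^2/r+\beta^2r+\beta\ell)=O(\ell^2/r).$$

Suppose that $\ell<\beta r$. The segment $xy$ lies in $U_q$. By (4) at its endpoints and the bound on $D^2H_p$, we have $H_p=O(\beta^2r)$ along it. By Lemma 5.3(iii) and (5), we also have $DH_p\,w=O(a+\beta)$ along it. So by (1), the second derivative of $G$ along the segment is
$$O\Big(\frac{k^2}{r^2}\beta^2r+\frac kr(a+\beta)+\frac1r\Big)=O\Big(\frac{1+ka}r\Big).$$
Since $G(x)=G(y)=0$, Taylor's theorem and (3) give $a\leqslant O(\ell/r)+O(k\beta)a$. The claim follows because $k\beta$ is small.

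Lemma 2.3 now applies with $\lambda(x)$ equal to a small absolute constant times $r(x)$. So $r(x)=O(f(x))$ on $\widehat{\mathcal M}$, and (6) gives $\mathrm{dist}(x,P)=O(\beta)f(x)$. □

### 5.4 Algorithmic results

It remains to choose the radii of the patches without knowing $f$. Each Voronoi section gives a lower bound on the feature size at its sample, and the Lipschitz property spreads that bound to the other samples. Fix a positive absolute constant $\kappa\leqslant\min\{1,\kappa_0,1/(100C_1C_2)\}$.

RECOGNIZE$(P,k,\epsilon)$:

1. Reject if $k>K$.
2. For each $p\in P$, find the smallest $R\in\mathcal R_p$ for which FIT$(p,R)$ returns a subspace of dimension $k$. Call this subspace $S_p$. Reject if there is none.
3. For each $p\in P$, compute the estimate $\rho_p$ of $\mathrm{rad}(p,S_p)$ by Lemma 3.2. Reject if it is infinite.
4. Set $r(p)=\kappa\max_{q\in P}\big(\rho_q/(4\epsilon)-\|p-q\|\big)$.
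5. For each $p\in P$, form the points $\Pi_{S_p}(q-p)/r(p)$ and the values $\Pi_{S_p}^\perp(q-p)/r(p)$, for all samples $q$ within distance $r(p)$ of $p$. Reject if two of the points coincide. Apply Lemma 5.2 with $b=C_1\kappa$, and reject if it fails. Otherwise set $u_p(z)=r(p)\Pi_{S_p}^\perp\tilde u(z/r(p))$.
6. Return the atlas and the formula for $\widehat{\mathcal M}$.

**Lemma 5.5** *If $P$ is an $\epsilon$-sampling of a $k$-manifold, then* RECOGNIZE *does not reject.*

*Proof.* By Lemmas 4.1 and 4.2, steps 1 and 2 do not reject, and the value of $R$ chosen in step 2 is at most $\sqrt\epsilon f(p)$. Hence $\angle(S_p,\mathcal T_p)\leqslant12\gamma\leqslant\kappa$. Lemmas 3.1(iii) and 3.2 give $\rho_p\leqslant4\epsilon f(p)$. Since $f$ is 1-Lipschitz, $0<r(p)\leqslant\kappa f(p)$. By Lemma 2.2, the points in step 5 are distinct and have the interpolant required by Lemma 5.2. □

**Lemma 5.6** *On any input that it does not reject,* RECOGNIZE *returns a $(4\epsilon/\kappa)$-atlas.*

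*Proof.* The function $r$ is 1-Lipschitz, and $r(p)\geqslant\kappa\rho_p/(4\epsilon)>0$. This gives (A1). Lemma 5.2 gives $\|\tilde u\|_{C^2}\leqslant C_1C_2\kappa\leqslant1/100$, which gives (A2). □

Now let $\epsilon\leqslant c/k$ for a small absolute constant $c$. If step 1 does not reject, then $n\geqslant\gamma^{-k}\geqslant(2k)^{k/2}$. So the factor $(2k)^{O(k)}$ in Lemma 5.2 is polynomial in $n$. Also, $\beta=4\epsilon/\kappa$ satisfies the hypothesis of Lemma 5.4. Combining Lemmas 5.1, 5.4, 5.5 and 5.6 gives our second theorem.

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following holds. Let $P\subset\mathbb Q^d$ be any nonempty finite set, let $1\leqslant k<d$, and let $0<\epsilon\leqslant c/k$. Then* RECOGNIZE$(P,k,\epsilon)$ *runs in deterministic polynomial time and has one of two outcomes.*

(i) *It rejects, and $P$ is not an $\epsilon$-sampling of any $k$-manifold.*

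(ii) *It returns an implicit description of a $k$-manifold $\widehat{\mathcal M}\supset P$ of which $P$ is a $C\epsilon$-sampling. Every $k$-manifold of which $P$ is a $C\epsilon$-sampling is ambient isotopic to $\widehat{\mathcal M}$.*

Running the algorithm for each $k\leqslant\min\{c/\epsilon,d-1\}$ produces a list of dimensions, with one manifold for each. The list contains every dimension in this range for which $P$ is an $\epsilon$-sampling, and only dimensions for which $P$ is a $C\epsilon$-sampling. By Lemma 4.4, it can have more than one entry.

## 6 Conclusion

For noiseless samples and small known $\epsilon$, dimension detection needs sparsity $\delta\approx2\epsilon^2$ and no more. Without sparsity, the dimensions $k\leqslant c/\epsilon$ that are consistent with the data can still be listed, up to a constant factor in $\epsilon$, and each determines a manifold up to ambient isotopy.

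Three questions remain. The restriction $\epsilon\leqslant c/k$ enters through the gluing and the cost of interpolation, and we do not know whether it can be removed. We also do not know whether the factor $C$ in Theorem 5.1 can be brought arbitrarily close to 1. Finally, our arguments use exact samples, and it would be useful to extend them to the perturbations and outliers allowed in [5].

## References

[1] N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discrete and Computational Geometry*, 22 (1999), 481–504.

[2] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete and Computational Geometry*, 51 (2014), 221–267.

[3] S.-W. Cheng and M.-K. Chiu. Implicit manifold reconstruction. *Discrete and Computational Geometry*, 62 (2019), 700–742.

[4] S.-W. Cheng, T. K. Dey and E. A. Ramos. Manifold reconstruction from point samples. *Proc. 16th Annu. ACM-SIAM Sympos. Discrete Alg.*, 2005, 1018–1027.

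[5] S.-W. Cheng, Y. Wang and Z. Wu. Provable dimension detection using principal component analysis. Manuscript, 2006. Conference version in *Proc. 21st Annu. Sympos. Comput. Geom.*, 2005, 208–217.

[6] T. K. Dey, Z. Dong and Y. Wang. Parameter-free topology inference and sparsification for data on manifolds. *Proc. 28th Annu. ACM-SIAM Sympos. Discrete Alg.*, 2017.

[7] T. K. Dey, J. Giesen, S. Goswami and W. Zhao. Shape dimension and approximation from samples. *Discrete and Computational Geometry*, 29 (2003), 419–434.

[8] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93 (1959), 418–491.

[9] C. Fefferman. Interpolation by linear programming I. *Discrete and Continuous Dynamical Systems*, 30 (2011), 477–492.

[10] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. arXiv:1508.00674.

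[11] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.

[12] C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society*, 29 (2016), 983–1049.

[13] J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds with high co-dimension. *Proc. 19th Annu. ACM Sympos. Comput. Geom.*, 2003, 329–337.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[15] M. W. Hirsch. *Differential Topology*, Springer-Verlag, 1976.

[16] U. Lim, H. Oberhauser and V. Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357.
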